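\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathcal Z}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{A Direct Proof of Tracking for Online Sparse Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the tracking theorem of Madden, Becker and Dall'Anese for online sparse subspace clustering. The proof slides the new iterate and the batch minimizer toward each other. The sum of their $\ell_1$ norms cannot grow, so a certain quadratic in one variable has nonnegative slope at zero, and this gives the contraction estimate. No subgradients, fixed-point characterization, or nonexpansiveness of the proximal operator are needed. The companion regret bound, which does not assume strong convexity, is also proved from the definitions.
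\end{abstract}

\noindent\textbf{Keywords:} Subspace clustering; proximal gradient descent; tracking error; time-varying optimization.

\section{Introduction and Problem Setup}
\label{sec:intro}

Sparse subspace clustering \cite{EV} groups points lying near a union of subspaces. It writes each point as a sparse combination of the others and passes the coefficients to a spectral clustering routine. When the points arrive as a stream, there may be no time to compute the coefficients exactly. Madden, Becker and Dall'Anese \cite{MBD} take one proximal gradient step per arrival instead. Their main theorem bounds the distance between the resulting iterates and the exact coefficients.

Concretely, let the columns of $X_t\in\R^{N\times T}$ be the $T$ most recent points at time $t$, and let $\Z$ be the space of $T\times T$ matrices with zero diagonal.\footnote{\emph{Notation}: $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$, $\|A\|=\langle A,A\rangle^{1/2}$ is the Frobenius norm, $\|A\|_1=\sum_{i,j}|A_{ij}|$, and $A^\top$ is the transpose. An empty product equals $1$.} For a parameter $\lambda_e>0$, the exact coefficients solve the sparse representation problem
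\begin{equation}
C_t^*\in\argmin_{C\in\Z}\ F_t(C),\qquad F_t(C)=\|C\|_1+f_t(C),\qquad f_t(C)=\frac{\lambda_e}{2}\|X_t-X_tC\|^2.
\tag{SR$_t$}\label{eq:sr}
\end{equation}

The shortest proof of the tracking theorem known to us is the operator argument of \cite{MBD}, which follows \cite{Sim} and reappears in \cite[Lemma 1]{ASD} and \cite[Sec.~3.1]{MBD2}. It rests on three facts:
\begin{enumerate}
\item[(f1)] the minimizer $C_t^*$ is a fixed point of the proximal gradient map;
\item[(f2)] the proximal operator is nonexpansive \cite{Mor}; and,
\item[(f3)] the gradient step is Lipschitz, with an explicit constant.
\end{enumerate}
Since $f_t$ is quadratic, (f3) is just an eigenvalue bound. The convex analysis lies in (f1) and (f2), which are quoted in those papers. The usual proof of (f1) matches the subgradient optimality conditions of two problems, and that of (f2) combines two such conditions with the monotonicity of the subdifferential.

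Section~\ref{sec:sparse} replaces both (f1) and (f2) by the sign of one derivative. The argument of \cite{MBD} is already brief on the page, so the saving is in what has to be proved beforehand: the new proof is about as long as that argument is \emph{without} the proofs of (f1) and (f2), and it needs only calculus and basic linear algebra. Section~\ref{sec:example} uses a small example to settle the normalization of one constant.

\section{Online Sparse Representation}
\label{sec:sparse}

Put $H_t=\lambda_eX_t^\top X_t$, so that $\nabla f_t(C)=H_t(C-I)$, and let $M_t$ be the largest eigenvalue of $H_t$. Given any $C_0\in\R^{T\times T}$ and step sizes $\gamma_t>0$, the algorithm of \cite{MBD}, with the definition of the proximal operator written out, is
\begin{equation}
C_{t+1}=\argmin_{C\in\Z}\ \gamma_t\|C\|_1+\frac12\|C-C_t+\gamma_t\nabla f_t(C_t)\|^2.
\label{eq:step}
\end{equation}
The costs in \eqref{eq:sr} and \eqref{eq:step} are continuous and coercive, so both minima are attained. There are two cases:

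\smallskip
\noindent i) If $f_t$ is \emph{strongly convex}, then $C_t^*$ is unique, and $\|C_t-C_t^*\|$ is bounded in terms of the drift $\sigma_t=\|C_{t+1}^*-C_t^*\|$. This is the main theorem.

\noindent ii) If $f_t$ is only \emph{convex}, then the dynamic regret is bounded instead.

\begin{assumption}\label{as}
For every $t$, the matrix $H_t$ is positive definite, and $m_t>0$ is a lower bound for its eigenvalues.
\end{assumption}

In particular, $m_t$ may be the strong convexity constant of $f_t$, which is the role it has in \cite{MBD} (see Remark~\ref{rmk:constants}).

\begin{theorem}[{\cite[Thm.~1]{MBD}}]\label{thm:track}
Let $L_t=\max\{|1-\gamma_tm_t|,|1-\gamma_tM_t|\}$ and $\tilde L_t=L_0\cdots L_t$. If Assumption~\ref{as} holds, then for all $t\ge1$,
\begin{equation}
\|C_t-C_t^*\|\le\tilde L_{t-1}\left(\|C_0-C_0^*\|+\sum_{\tau=0}^{t-1}\frac{\sigma_\tau}{\tilde L_\tau}\right).
\label{eq:track}
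\end{equation}
Here $\tilde L_{t-1}/\tilde L_\tau$ is read as $L_{\tau+1}\cdots L_{t-1}$, so that factors equal to zero are allowed.
\end{theorem}

\begin{proof}
Fix $t\ge0$ and let $D=C_{t+1}-C_t^*$. For $s\in[0,1]$, slide $C_{t+1}$ and $C_t^*$ toward each other inside $\Z$:
\[
U_s=(1-s)C_{t+1}+sC_t^*,\qquad V_s=sC_{t+1}+(1-s)C_t^*.
\]
The cost of \eqref{eq:step} at $U_s$, plus $\gamma_t$ times the cost of \eqref{eq:sr} at $V_s$, is
\[
\gamma_t\bigl(\|U_s\|_1+\|V_s\|_1\bigr)
+\underbrace{\tfrac12\|U_s-C_t+\gamma_t\nabla f_t(C_t)\|^2+\gamma_tf_t(V_s)}_{q(s)}.
\]
This total is smallest at $s=0$, because $U_0$ and $V_0$ are the two minimizers. Its first term is largest at $s=0$, by the triangle inequality. Hence the quadratic $q$ satisfies $q(s)\ge q(0)$ on $[0,1]$, and
\begin{equation}
\begin{aligned}
0\le q'(0)&=\bigl\langle C_t-C_{t+1}-\gamma_t\nabla f_t(C_t)+\gamma_t\nabla f_t(C_t^*),\,D\bigr\rangle\\
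&=\bigl\langle(I-\gamma_tH_t)(C_t-C_t^*),\,D\bigr\rangle-\|D\|^2.
\end{aligned}
\label{eq:slope}
\end{equation}
The symmetric matrix $I-\gamma_tH_t$ has its eigenvalues in $[-L_t,L_t]$, so the Cauchy--Schwarz inequality gives $\|D\|\le L_t\|C_t-C_t^*\|$. Therefore
\begin{equation}
\|C_{t+1}-C_{t+1}^*\|\le\|D\|+\sigma_t\le L_t\|C_t-C_t^*\|+\sigma_t,
\label{eq:rec}
\end{equation}
and \eqref{eq:track} follows by induction on $t$.
\end{proof}

\begin{corollary}[{\cite[Cor.~1]{MBD}}]
Suppose in addition that $\gamma_\tau<2/M_\tau$ for all $\tau$, and write $\hat L_t=\max_{\tau\le t}L_\tau$ and $\hat\sigma_t=\max_{\tau\le t}\sigma_\tau$. For $t\ge1$,
\[
\|C_t-C_t^*\|\le(\hat L_{t-1})^t\|C_0-C_0^*\|+\frac{\hat\sigma_t}{1-\hat L_{t-1}}.
\]
When $0<m\le m_\tau\le M_\tau\le M$ and $\gamma_\tau=2/(m_\tau+M_\tau)$ for all $\tau\le t$, one has $\hat L_t\le(M-m)/(M+m)$.
\end{corollary}

\begin{proof}
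Every $L_\tau$ is less than $1$, and the coefficient of $\sigma_\tau$ in \eqref{eq:track} is at most $(\hat L_{t-1})^{t-1-\tau}$. Summing over $\tau$ gives the bound. For the stated step size, $L_\tau=(M_\tau-m_\tau)/(M_\tau+m_\tau)$, which increases with $M_\tau/m_\tau$.
\end{proof}

The recursion \eqref{eq:rec} is that of \cite{MBD,Sim}, and the eigenvalue bound is standard \cite[Sec.~5.1]{RB}. Testing two solutions against each other is the classical stability argument for variational inequalities \cite{LS}. The symmetric slide is also a known device, used to show that proximal maps are nonexpansive in metric spaces \cite{Jost}. Here it is applied once, to the minimizers of the two \emph{different} problems \eqref{eq:step} and \eqref{eq:sr}, which is why no fixed-point property is needed.

The closest earlier proof is that of Taylor, Hendrickx and Glineur \cite[Thm.~3.1]{THG}, who obtain the one-step contraction for general smooth strongly convex costs and also avoid (f2). They start from subgradient optimality conditions, add four inequalities with suitable multipliers, and verify a sum-of-squares identity in each of two step-size ranges. In their language, \eqref{eq:slope} is the monotonicity of the subdifferential between $C_{t+1}$ and $C_t^*$. The slide reaches it without introducing subgradients.

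\begin{remark}\label{rmk:constants}
Two details of \cite{MBD} need correcting. First, $m_t$ is introduced there as $\lambda_{\min}(X_t^\top X_t)$ and then identified with the strong convexity constant of $f_t$, which is $\lambda_e\lambda_{\min}(X_t^\top X_t)$. Theorem~\ref{thm:track} covers the second value always, and the first whenever $\lambda_e\ge1$. For $\lambda_e<1$ the first value can make \eqref{eq:track} false, as Section~\ref{sec:example} shows. Second, (f3) is derived there through $1-2\gamma_tm_t+\gamma_t^2M_t^2\le L_t^2$. This fails whenever $m_t<M_t$, since the left side exceeds $(1-\gamma_tm_t)^2$ by $\gamma_t^2(M_t^2-m_t^2)$ and $(1-\gamma_tM_t)^2$ by $2\gamma_t(M_t-m_t)$. The constant $L_t$ is nevertheless correct, by the eigenvalue bound.
\end{remark}

\begin{remark}
The slide uses only the convexity of $\|\cdot\|_1$ and of $\Z$, so the same proof covers the variants discussed in \cite{MBD}. One may intersect $\Z$ with a box $\{\max_{i,j}|C_{ij}|\le R\}$, or add $\frac{\lambda_r}{2}\|C\|^2$ to $f_t$ and use $H_t+\lambda_rI$ in \eqref{eq:slope}. In both cases $C_t^*$, $m_t$ and $M_t$ refer to the modified problem. If $n_t$ steps are taken at time $t$, applying the bound on $\|D\|$ to each of them replaces $L_t$ by $L_t^{n_t}$.
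\end{remark}

For completeness we turn to case ii), where Assumption~\ref{as} is dropped and each $C_\tau^*$ is any minimizer. The proof keeps the three-part decomposition of \cite{MBD}, and no new idea is claimed for it. Inequality \eqref{eq:three} below is the standard proximal gradient inequality \cite[Lemma 2.3]{BT}, obtained here by sliding one matrix rather than two.

\begin{theorem}[{\cite[Thm.~2]{MBD}}]\label{thm:regret}
Let $M>0$ bound all the $M_\tau$, and take $\gamma_\tau=1/M$. Fix $t\ge1$, and put $\hat C=\frac1t\sum_{\tau=0}^{t-1}C_\tau^*$ and $\rho_\tau=\|\hat C-C_\tau^*\|$. For any $\delta_\tau\ge f_{\tau+1}(C_{\tau+1})-f_\tau(C_{\tau+1})$,
\[
\sum_{\tau=0}^{t-1}\bigl(F_\tau(C_\tau)-F_\tau(C_\tau^*)\bigr)
\le\frac M2\|C_0-\hat C\|^2+F_0(C_0)-F_{t-1}(C_t)+\sum_{\tau=0}^{t-2}\delta_\tau+\sum_{\tau=0}^{t-1}\rho_\tau\Bigl(T+\frac M2\rho_\tau\Bigr).
\]
\end{theorem}

\begin{proof}
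Expanding the quadratic $f_\tau$ gives, for all $A$ and $B$,
\begin{equation}
0\le f_\tau(A)-f_\tau(B)-\langle\nabla f_\tau(B),A-B\rangle\le\frac M2\|A-B\|^2.
\label{eq:quad}
\end{equation}
Replacing $C_{\tau+1}$ by $(1-s)C_{\tau+1}+s\hat C$ cannot lower the cost in \eqref{eq:step}, and it adds at most $s(\|\hat C\|_1-\|C_{\tau+1}\|_1)$ to the $\ell_1$ norm. Dividing by $s\gamma_\tau$ and letting $s\downarrow0$, we get
\[
\|C_{\tau+1}\|_1-\|\hat C\|_1\le\bigl\langle M(C_{\tau+1}-C_\tau)+\nabla f_\tau(C_\tau),\,\hat C-C_{\tau+1}\bigr\rangle.
\]
Two uses of \eqref{eq:quad} with $B=C_\tau$ give
\[
f_\tau(C_{\tau+1})-f_\tau(\hat C)\le\langle\nabla f_\tau(C_\tau),C_{\tau+1}-\hat C\rangle+\frac M2\|C_{\tau+1}-C_\tau\|^2.
\]
The sum of these two inequalities is
\begin{equation}
F_\tau(C_{\tau+1})-F_\tau(\hat C)\le\frac M2\bigl(\|C_\tau-\hat C\|^2-\|C_{\tau+1}-\hat C\|^2\bigr).
\label{eq:three}
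\end{equation}

Next, changing an off-diagonal entry of $C_\tau^*$ by $\pm s$ cannot lower $F_\tau$, and it adds at most $s$ to the $\ell_1$ norm. So the off-diagonal entries of $\nabla f_\tau(C_\tau^*)$ lie in $[-1,1]$. Since $\hat C-C_\tau^*\in\Z$, it follows that $\langle\nabla f_\tau(C_\tau^*),\hat C-C_\tau^*\rangle\le\|\hat C-C_\tau^*\|_1\le T\rho_\tau$. Together with \eqref{eq:quad} and $t\|\hat C\|_1\le\sum_{\tau=0}^{t-1}\|C_\tau^*\|_1$, this yields
\begin{equation}
\sum_{\tau=0}^{t-1}\bigl(F_\tau(\hat C)-F_\tau(C_\tau^*)\bigr)\le\sum_{\tau=0}^{t-1}\rho_\tau\Bigl(T+\frac M2\rho_\tau\Bigr).
\label{eq:center}
\end{equation}
Lastly, $F_{\tau+1}-F_\tau=f_{\tau+1}-f_\tau$, so a shift of the index gives
\begin{equation}
\sum_{\tau=0}^{t-1}\bigl(F_\tau(C_\tau)-F_\tau(C_{\tau+1})\bigr)\le F_0(C_0)-F_{t-1}(C_t)+\sum_{\tau=0}^{t-2}\delta_\tau.
\label{eq:shift}
\end{equation}
Sum \eqref{eq:three} over $\tau=0,\dots,t-1$, and add \eqref{eq:center} and \eqref{eq:shift}.
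\end{proof}

\begin{remark}
The statement in \cite{MBD} follows on dividing by $t$ and taking $\delta_\tau=\sup_C|f_{\tau+1}(C)-f_\tau(C)|$. For that choice \eqref{eq:three} alone suffices. Indeed, $f_{\tau+1}-f_\tau$ is a quadratic form in $C-I$, so the supremum is $0$ or $\infty$. If the bound is finite, then $F_0=\dots=F_{t-1}$, the average $\hat C$ is a minimizer, and summing \eqref{eq:three} gives the claim. The form above has the advantage that $\delta_\tau$ can always be chosen finite.
\end{remark}

\section{Numerical Example}
\label{sec:example}

The following exact computation shows that $m_t$ must include the factor $\lambda_e$ when $\lambda_e<1$. Take $N=3$, $T=2$ and $\lambda_e=1/2$, and let the stream alternate between $(2,2,2)^\top$ and $(2,2,-2)^\top$. For every $t$,
\[
X_t^\top X_t=\begin{pmatrix}12&4\\4&12\end{pmatrix},\qquad H_t=\begin{pmatrix}6&2\\2&6\end{pmatrix},\qquad M_t=8.
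\]
Each off-diagonal entry $c$ of $C\in\Z$ contributes $|c|+3c^2-2c+3$ to $F_t(C)$. Both off-diagonal entries of $C_t^*$ therefore equal $1/6$, and $\sigma_t=0$. Starting from $C_0=0$ with $\gamma_0=1/16$, step \eqref{eq:step} minimizes $\frac1{16}|c|+\frac12(c-\frac18)^2$ in each of these entries, which gives $c=1/16$. Thus
\[
\frac{\|C_1-C_1^*\|}{\|C_0-C_0^*\|}=\frac{1/6-1/16}{1/6}=\frac58.
\]
With the strong convexity constant $m_0=4$, Theorem~\ref{thm:track} bounds this ratio by $L_0=3/4$. The value $m_0=\lambda_{\min}(X_0^\top X_0)=8$ would give $L_0=1/2$, which the ratio exceeds.

\end{document}
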